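# SMOOTH OPTIMUM KERNELS BY PARTIAL FRACTIONS

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Müller (1984) which determines the smooth optimum kernels on $[-1,1]$. It covers every order of derivative $\nu\ge0$, every degree of smoothness $\mu\ge0$ and every kernel order $k\ge\nu+2$ with $k-\nu$ even. Existence, uniqueness, the degree and the explicit coefficients are all obtained. The coefficients are the residues of one rational function, so that neither orthogonal polynomials nor binomial sums are needed.

*Key words and phrases.* Kernel estimation, higher order kernels, estimation of derivatives, partial fractions.

## 1. Introduction: the variational problem and its known solutions.

The $\nu$th derivative of a density is commonly estimated from a sample $X_1,\dots,X_n$ by

$$f_{n,\nu}(x)=\frac1{nb^{\nu+1}}\sum_{i=1}^n\varphi\left(\frac{x-X_i}{b}\right),$$

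with a bandwidth $b>0$ and a kernel $\varphi$. Here kernels are real functions vanishing outside $[-1,1]$, and all integrals extend over this interval.

Throughout, $\nu\ge0$, $\mu\ge0$ and $k\ge\nu+2$ are integers, and $k-\nu$ is even. The bias of the estimate is controlled by the moment conditions

$$\int\varphi(x)x^j\,dx=\begin{cases}0&0\le j<k,\ j\ne\nu\\(-1)^\nu\nu!&j=\nu,\end{cases}\tag{1.1}$$

and its smoothness by the conditions

$$\varphi\in\mathscr C^\mu([-1,1]),\qquad\varphi^{(j)}(-1)=\varphi^{(j)}(1)=0,\quad0\le j<\mu.\tag{1.2}$$

To make the asymptotic variance of $f_{n,\nu}^{(\mu)}$ as small as possible, Müller (1984) posed the problem

$$\int\varphi^{(\mu)}(x)^2\,dx=\min\quad\text{under (1.1) and (1.2)}.\tag{1.3}$$

His Theorem 2.4 states that (1.3) has exactly one solution, a polynomial of degree $k+2\mu-2$, and gives every coefficient as a ratio of factorials. The kernels of Epanechnikov (1969) and Eddy (1980) belong to this family.

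Müller's proof first reduces (1.3) to the case $\mu=0$. The coefficients for that case are quoted from Gasser, Müller and Mammitzsch (1985), who obtain them from a Legendre expansion. The general formula is then written down and checked against (1.2) by means of two identities for alternating sums of factorials.

Later treatments of these and related kernels rely on orthogonal polynomials (compare Granovsky and Müller, 1989, Müller, 1991, Berlinet, 1993, Poměnková, 2008). The shortest earlier approach known to me is of this kind. If $p_0,p_1,\dots$ are the orthonormal polynomials for the weight $(1-x^2)^\mu$, it represents the solution as

$$(-1)^\nu(1-x^2)^\mu\sum_{l=0}^{k-1}p_l^{(\nu)}(0)\,p_l(x).\tag{1.4}$$

The side conditions are easily checked for (1.4), but the coefficient formula remains to be proved. For this one needs the norms and the coefficients of the Gegenbauer polynomials, and one has to expand (1.4) in powers of $x$ and evaluate the resulting sums. For closed forms in the case $\nu=0$ see Hansen (2005) and Diekema (2021). The latter gives one derivation by hypergeometric summation and another by the Christoffel–Darboux formula.

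The proof below starts from the moments of the kernel. For a polynomial $\sum\gamma_ix^i$ which is even or odd, the moment of an order $s$ of the same parity is $2\sum\gamma_i/(i+s+1)$. This is a rational function of $s$. The degree of the kernel prescribes its poles, (1.1) prescribes its zeros and one value, and (1.2) prescribes its decay at infinity. The function can therefore be written down at once, and the coefficients are its residues.

Partial fractions are a classical tool for linear systems of this type. They underlie the inversion of Cauchy matrices (Schechter, 1959), the theory of Cauchy–Vandermonde systems (see Carstensen and Mühlbach, 1992) and the construction of the Müntz–Legendre polynomials (see Borwein, Erdélyi and Zhang, 1994). I take the device from there, but have not seen it applied to (1.3). The final step, which establishes minimality, is the standard orthogonality argument, also used in Lemma 2.2 of Müller (1984).

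Section 2 contains the complete proof, which treats all $\mu\ge0$ together and uses none of the results cited above.

## 2. The optimal kernels from a rational function.

Let $\varepsilon\in\{0,1\}$ be the common parity of $\nu$ and $k$. For an integer $n\ge0$ of this parity, put $S_n:=\{\varepsilon,\varepsilon+2,\dots,n\}$. Let $d:=k+2\mu-2$ and

$$R(s):=c\,\frac{\prod_{j\in S_{k-2},\,j\ne\nu}(j-s)}{\prod_{i\in S_d}(i+s+1)},\qquad\text{with } c \text{ chosen so that }\ 2R(\nu)=(-1)^\nu\nu!.\tag{2.1}$$

Since $\nu\in S_{k-2}$ and $|S_d|=|S_{k-2}|+\mu$, the degree of the denominator exceeds that of the numerator by $\mu+1$. The zeros of the denominator are simple. Hence we may define numbers $\gamma_i$ and a polynomial $P$ by

$$R(s)=\sum_{i\in S_d}\frac{\gamma_i}{i+s+1},\qquad P(x):=\sum_{i\in S_d}\gamma_ix^i.\tag{2.2}$$

**LEMMA 2.1.** *$P$ satisfies* (1.1) *and* (1.2).

**PROOF.** We have $P(-x)=(-1)^\varepsilon P(x)$. Thus $\int P(x)x^j\,dx$ vanishes if $j-\varepsilon$ is odd, and by (2.2) it equals $2R(j)$ if $j-\varepsilon$ is even. Now (1.1) follows from (2.1).

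For $s>d$, the geometric series turns (2.2) into

$$R(s)=\sum_{m=0}^\infty\frac{(-1)^m}{(s+1)^{m+1}}\sum_{i\in S_d}\gamma_i\,i^m\qquad(0^0:=1).$$

As $R(s)=O(s^{-\mu-1})$ for $s\to\infty$, the inner sum is zero for every $m<\mu$. Therefore

$$P^{(j)}(1)=\sum_{i\in S_d}\gamma_i\,i(i-1)\cdots(i-j+1)=0,\qquad0\le j<\mu,$$

because the factor multiplying $\gamma_i$ is a polynomial in $i$ of degree $j$. By parity, the same derivatives vanish at $-1$. ∎

We write $n!!=n(n-2)(n-4)\cdots$, the product ending with 1 or 2, and $0!!=(-1)!!=1$.

**LEMMA 2.2.** *For $i\in S_d$,*

$$\gamma_i=\frac{(-1)^{(i+\nu)/2}\,(k+\nu+2\mu-1)!!\,(k+i-1)!!}{2\,(i+\nu+1)\;i!\;(k-\nu-2)!!\,(k+2\mu-i-2)!!}.\tag{2.3}$$

**PROOF.** For $m,n\ge0$ of parity $\varepsilon$ and $a\in S_n$ we have

$$G(a;m,n):=\frac{\prod_{l\in S_m}(l+a+1)}{\prod_{l\in S_n,\,l\ne a}(l-a)}=(-1)^{(a-\varepsilon)/2}\,\frac{(m+a+1)!!}{a!\,(n-a)!!}.\tag{2.4}$$

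Indeed, the upper product is $(m+a+1)!!/(a+\varepsilon-1)!!$, the lower product is $(-1)^{(a-\varepsilon)/2}(a-\varepsilon)!!\,(n-a)!!$, and $(a+\varepsilon-1)!!\,(a-\varepsilon)!!=a!$.

To find $c$, put $s=\nu$ in (2.1). To find $\gamma_i$, multiply $R(s)$ by $i+s+1$ and let $s\to-i-1$. This gives

$$c=\tfrac12(-1)^\nu\nu!\,G(\nu;d,k-2),\qquad\gamma_i=\frac{c\;G(i;k-2,d)}{i+\nu+1}.$$

Inserting (2.4) yields (2.3), since the exponent of $-1$ is $(\nu-\varepsilon)+(i+\nu)/2$ and $\nu-\varepsilon$ is even. ∎

**THEOREM 2.3** (Müller, 1984, Theorem 2.4). *Let $\nu,\mu\ge0$ and $k\ge\nu+2$ be integers with $k-\nu$ even. Then* (1.3) *has exactly one solution. On $[-1,1]$ it is a polynomial of degree $k+2\mu-2$. For $0\le i\le k+2\mu-2$, its coefficient of $x^i$ is zero if $k+i$ is odd, and is*

$$\frac{(-1)^{(i+\nu)/2}\,(k+\nu+2\mu)!\,(k+i)!\,(k-\nu)(k+2\mu-i)}{i!\,(i+\nu+1)\,2^{2(k+\mu)+1}\left(\frac{k-\nu}2\right)!\left(\frac{k+\nu+2\mu}2\right)!\left(\frac{k+2\mu-i}2\right)!\left(\frac{k+i}2\right)!}\tag{2.5}$$

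*if $k+i$ is even.*

**PROOF.** By Lemma 2.1, $P$ satisfies the side conditions. Let $\varphi$ be any function which satisfies them, and put $h:=\varphi-P$ on $[-1,1]$. Then $h$ satisfies (1.2) and is orthogonal to all polynomials of degree less than $k$. We integrate by parts $\mu$ times, the boundary terms vanishing by (1.2), and obtain

$$\int P^{(\mu)}h^{(\mu)}\,dx=(-1)^\mu\int P^{(2\mu)}h\,dx=0,$$

since $P^{(2\mu)}$ has degree at most $k-2$. Consequently

$$\int(\varphi^{(\mu)})^2\,dx=\int(P^{(\mu)})^2\,dx+\int(h^{(\mu)})^2\,dx.$$

So $P$ solves (1.3). If $\varphi$ is also a solution, then $h^{(\mu)}=0$, and (1.2) forces $h=0$.

By Lemma 2.2, $\gamma_d\ne0$, so the degree of $P$ is exactly $d$. Finally, (2.5) is (2.3) written with ordinary factorials. To see this, apply

$$(2p-1)!!=\frac{(2p)!}{2^p\,p!}\quad\text{with } 2p=k+\nu+2\mu\ \text{ and }\ 2p=k+i,$$

$$\frac1{(2p-2)!!}=\frac{2p}{2^p\,p!}\quad\text{with } 2p=k-\nu\ \text{ and }\ 2p=k+2\mu-i,$$

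and note that the four values of $p$ add up to $2(k+\mu)$. ∎

Table 1 illustrates the construction. Its first two rows are the rectangular and the Epanechnikov kernel, and the other two agree with Table 1 of Müller (1984).

**TABLE 1.** *Some rational functions* (2.1) *and their kernels.*

| $\nu$ | $k$ | $\mu$ | $R(s)$ | $P(x)$ |
|---|---|---|---|---|
| 0 | 2 | 0 | $\dfrac1{2(s+1)}$ | $\frac12$ |
| 0 | 2 | 1 | $\dfrac3{2(s+1)(s+3)}$ | $\frac34(1-x^2)$ |
| 0 | 4 | 2 | $\dfrac{105(2-s)}{4(s+1)(s+3)(s+5)(s+7)}$ | $\frac{105}{64}(1-5x^2+7x^4-3x^6)$ |
| 1 | 3 | 2 | $\dfrac{-105}{2(s+2)(s+4)(s+6)}$ | $\frac{105}{16}(-x+2x^3-x^5)$ |

The bias and variance constants of the kernel also follow without summation. From (2.1) we have $R(k)=c/\{(\nu-k)\,G(k;d,k)\}$, so that by (2.4)

$$\int P(x)x^k\,dx=2R(k)=(-1)^{(k+\nu)/2+1}\,\frac{k!\,(k+\nu+2\mu-1)!!}{(k-\nu)!!\,(2k+2\mu-1)!!}.$$

Integration by parts, (1.1) and (2.3) show that the minimum in (1.3) is

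$$(-1)^\mu\int P^{(2\mu)}P\,dx=(-1)^{\nu+\mu}(\nu+2\mu)!\,\gamma_{\nu+2\mu}=\frac1{2(2\nu+2\mu+1)}\left(\frac{(k+\nu+2\mu-1)!!}{(k-\nu-2)!!}\right)^2.$$
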